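# Bandit Feedback Finds Nash Equilibria That Full Information Misses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can multiplicative weights do better when it is told less? We show that it can. There is an open set of $3\times3$ games, each with a unique Nash equilibrium, in which the bandit version of the algorithm converges on average to the exact equilibrium, in probability, from every fully mixed start and for all fixed learning rates. Both full-information versions fail in these games. The positive result extends to open sets of $n\times n$ games with a fully mixed equilibrium, for every $n\ge3$. It follows from a theorem on all bimatrix games with negative payoffs. The bandit dynamics abandon strategies one at a time, so their cumulative distributions approach the marginals of a recursively defined subset of the coarse correlated equilibria. As a by-product, two bandit learners in ordinary rock-paper-scissors tie in an expected fraction of rounds that tends to $4/9$.

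## 1 Introduction

Daskalakis, Frongillo, Papadimitriou, Pierrakos and Valiant [7] study multiplicative weights under three kinds of feedback. A player may see the payoffs of all her strategies against the opponent's distribution, or against his sampled strategy, or she may see only the payoff she received. They ask whether the *cumulative distributions*, the time averages of the mixed strategies, converge to a Nash equilibrium, and for Shapley's game they report failure in all three settings. They regard the first setting as the most favorable, on the intuition that success anywhere should imply success there.

We ask whether this ranking is correct. Their third, multi-armed, rule differs from the other two in being sensitive to the addition of a constant to the payoffs. They apply it to nonnegative payoffs. Applied to negative payoffs, the same formula is the textbook loss-based Exp3 [1, 4, 16], with a fixed rate and no added exploration. We show that the ranking can then be reversed.

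Consider rock-paper-scissors with 3 points for a win, 1 for a tie and 0 for a defeat, and subtract 4 from every payoff. In this game, and in every game near it, the multi-armed cumulative distributions converge in probability to the unique equilibrium (Theorem 2). With more feedback they stay away from it, from an open set of starts in the first setting and with positive probability from every start in the second (Theorem 3).

The cause is the heavy tail of the importance weights. A strategy drawn with probability $q$ is pushed down so far that it disappears for order $1/q$ rounds. We prove that two long absences are rarely of comparable length. During the longest one, the remaining strategies therefore have time to settle into their own long-run behavior. This gives a recursion over subgames (Theorem 1), which can exclude Shapley's cycle even though the cycle has no regret.

The comparison is between the standard algorithms of the three settings, since a better-informed player could always discard information. It is also purely asymptotic. Our error bound is $O(1/\log^*T)$, and we make no claim of efficiency.

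Earlier work on mixed equilibria of general-sum games is largely negative. Fictitious play cycles in Shapley's game and its relatives [18, 19], and generically it cannot converge cyclically to an equilibrium in which both players use more than two strategies [15]. Time averages of the replicator dynamics follow the same cycles [10, 13], whose stability is characterized in [3]. Our Theorem 3 adapts these return-map arguments; the new part of the separation is the positive half. Mixed equilibria are also unstable for the day-to-day strategies of regularized learning, including under bandit feedback [8, 11].

Closest to our model are the studies of fixed-rate multiplicative weights as a Markov chain [2, 6]. They treat the second setting, and [6] leaves the bandit case open. With decreasing rates, bandit exponential weights converge in potential games [5]. Quite different procedures succeed on open sets of games, by random search [9], or by minimizing internal regret where the correlated equilibrium is unique (an open condition [20]). We know of no earlier result for plain multiplicative weights, under any of the three kinds of feedback, giving global convergence to a fully mixed equilibrium on an open set of games larger than $2\times2$.

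We borrow two ideas from ecology: species that persist have zero average growth rate [17], and coexistence can be tested on communities that lack one species (see [12]). The large variance of Exp3 is well known [16, Ch. 11].

## 2 The Model

### 2.1 Learning Environments and Algorithms

Fix a bimatrix game $(R,C)$ and rates $\eta_R,\eta_C>0$; in the notation of [7], $\eta=\ln(1+\epsilon)$. The players hold distributions $r(t),c(t)$, always started fully mixed, and independently draw $i\sim r(t)$ and $j\sim c(t)$. The row player reweights as follows and then normalizes. The column player acts symmetrically.

- *Distribution payoff setting:* each $r_{i'}$ is multiplied by $\exp(\eta_R(Rc)_{i'})$.
- *Stochastic setting:* each $r_{i'}$ is multiplied by $\exp(\eta_RR_{i'j})$.
- *Multi-armed setting:* $r_i$ alone is multiplied by $\exp(\eta_RR_{ij}/r_i)$.

The cumulative distributions are $\bar r_T=\frac1T\sum_{t<T}r(t)$ and $\bar c_T=\frac1T\sum_{t<T}c(t)$.

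### 2.2 Hereditary Equilibria

An *arm* is a row or a column. Let $\mathcal A$ be the set of arms and $k=|\mathcal A|$. A *subgame* is a set $S\subseteq\mathcal A$ containing a row and a column. We write $S-\alpha$ only when removing $\alpha$ leaves a subgame.

Let $\mathrm{CCE}(S)$ be the set of coarse correlated equilibria of $S$. These are the distributions on its cells under which neither player gains by committing to a fixed arm of $S$. Let $\mathrm{NE}(S)\subseteq\mathrm{CCE}(S)$ be its Nash equilibria, viewed as product distributions.

**Definition 1.** The set of *hereditary equilibria* of $S$ is
$$H(S)=\mathrm{CCE}(S)\cap\operatorname{conv}\Big(\mathrm{NE}(S)\cup\bigcup_{\alpha\in S}H(S-\alpha)\Big).$$
A game is *deletion-proof* if $\operatorname{conv}\bigcup_\alpha H(\mathcal A-\alpha)$ is disjoint from $\mathrm{CCE}(\mathcal A)$.

The equilibria of a bimatrix game form a finite union of products of polytopes, so each $H(S)$ is a nonempty polytope. Adding constants to the payoffs does not change it.

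### 2.3 The Games

Let $\mathrm{RPS}(a,b)$ be the game
$$R=\begin{pmatrix}0&-b&a\\a&0&-b\\-b&a&0\end{pmatrix},\qquad C=R^T.$$
Up to a constant, the example in the introduction is $\mathrm{RPS}(2,1)$. The game of [7] is $\mathrm{RPS}(2,-1)$.

For $n\ge3$, let $P$ be the $n\times n$ matrix with ones in the cells $(j+1,j)$, indices modulo $n$, and zeros elsewhere. The hide-and-seek game $\mathrm{HS}_n(\gamma)$ has $R=I+\gamma P$ and $C=-I-2\gamma P$.

## 3 Multi-armed Setting: Arbitrary Games

Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(m+1)=e^{\operatorname{tow}(m)}$. Let $\log^*T$ be the largest $m$ with $\operatorname{tow}(m)\le T$.

**Theorem 1.** *Suppose all payoffs are negative. In the multi-armed setting, for all rates and every start, the expected distance from $(\bar r_T,\bar c_T)$ to the set of pairs of marginals of $H(\mathcal A)$ is $O(1/\log^*T)$ as $T\to\infty$.*

The proof has three parts. We first show that the time during which some arm is very improbable consists almost entirely of runs of subgames with one arm fewer (Lemmas 1 and 2). During the remaining time, all arms of a player earn the same on average (Lemma 3). An induction combines the two (Lemma 4).

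Implied constants depend only on the game and the rates. We use Hoffman's bound [14]: the distance from $z$ to a fixed nonempty polyhedron $\{z':Az'\le d\}$ is $O(\|(Az-d)_+\|)$.

Write $p=(r,c)$, and call $h_\alpha=-\ln p_\alpha$ the *depth* of arm $\alpha$. The losses $-\eta_RR_{ij}$ and $-\eta_CC_{ij}$ lie in an interval $[\lambda,\Lambda]$ with $\lambda>0$ and $\Lambda\ge1$. If a player draws an arm $\beta$ of probability $q$ and suffers loss $\ell$, the depth of each of her arms $\alpha$ changes by
$$\Delta h_\alpha=\frac{\ell}{q}\mathbf 1_{\alpha=\beta}-\psi,\qquad \psi=-\ln\big(1-q+qe^{-\ell/q}\big).\tag{1}$$
By Jensen's inequality $0<\psi\le\ell$, and $\psi<\ell$ when $q<1$. In particular, depths fall by at most $\Lambda$ per round. If $\beta$ is a most probable arm of the player, then $q\ge1/k$, so $\psi\ge\zeta:=(1-e^{-\lambda})/k$.

Define
$$u(p)=-\mathbb E[\psi_{\rm row}\mid p]/\eta_R,\qquad v(p)=-\mathbb E[\psi_{\rm col}\mid p]/\eta_C,\qquad w(p)=(r,c,u(p),v(p)).$$
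The function $w$ is bounded. On vectors $(x,y,u,v)$ define the linear functions $D_i=u-(Ry)_i$ for rows and $D_j=v-(x^TC)_j$ for columns. With $\eta_\alpha$ the rate of the owner of $\alpha$, equation (1) gives
$$\mathbb E[\Delta h_\alpha\mid p]=\eta_\alpha D_\alpha(w(p)),\qquad \mathbb E\big[|\Delta h_\alpha|\ \big|\ p\big]\le2\Lambda.\tag{2}$$

For a distribution $\mu$ on cells, let $\pi(\mu)$ list its two marginals and its two expected payoffs. A distribution $\mu$ on the cells of $S$ lies in $\mathrm{CCE}(S)$ exactly when $D_\alpha(\pi(\mu))\ge0$ for all $\alpha\in S$.

**Lemma 1.** *Run $\tau\ge2$ rounds from any state. Let $J_\alpha$ be the largest value of $1/p_\alpha$ at a round in which $\alpha$ is drawn, or $0$ if it is never drawn. Let $B_t$ count the rounds before $t$ in which both players draw a most probable arm. Then, uniformly in the starting state:*

*(a) $h_\alpha(t)\le\max\{h_\alpha(0)-\zeta B_t,\ 2\Lambda J_\alpha\}$ for $t\le\tau$, and $\mathbb EB_\tau\ge\tau/k^2$.*

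*(b) $\Pr[J_\alpha\ge x]\le\tau/x$ for $x>0$.*

*(c) $\mathbb E\min(J_\alpha,\tau\ln\tau)$ and, for $\alpha\ne\beta$, $\mathbb E\min(J_\alpha,J_\beta)$ are $O(\tau/\sqrt{\ln\tau})$.*

*Proof.* Just after a draw at probability $q$, the depth is at most $\ln(1/q)+\Lambda/q\le2\Lambda/q$, and it falls until the next draw. An arm that is not drawn loses depth at least $\zeta$ in each round counted by $B_t$. Each round is counted with conditional probability at least $1/k^2$. This proves (a), and (b) is a union bound.

For (c), assume $\tau$ is large, let $x\ge\sqrt\tau$, and consider
$$\phi=\min(1,\ xe^{-\Lambda}p_\alpha).$$
If $p_\alpha\le1/x$, then $\alpha$ is not a most probable arm. With probability at least $1/k$ its owner draws one, which multiplies $p_\alpha$ by a factor in $[e^\zeta,e^\Lambda]$. This raises $\phi$ by at least $\zeta xe^{-\Lambda}p_\alpha$.

On the other hand, $\phi$ falls only if $\alpha$ is drawn and its new depth exceeds $\ln x-\Lambda$. That requires $p_\alpha<2\Lambda/(\ln x-\Lambda)$, so it has probability $O(1/\ln\tau)$ in each round. Since $0\le\phi\le1$, the expected sum of the increases of $\phi$ is $O(\tau/\ln\tau)$. Hence
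$$\Pr[J_\alpha\ge x]\le\mathbb E\sum_{t<\tau}p_\alpha(t)\mathbf 1_{p_\alpha(t)\le1/x}=O\Big(\frac{\tau}{x\ln\tau}\Big).$$
Integrating from $\tau/\ln\tau$ to $\tau\ln\tau$ gives $\mathbb E\min(J_\alpha,\tau\ln\tau)=O(\tau\ln\ln\tau/\ln\tau)$.

Finally, fix two rounds. The probability that $\alpha$ is drawn in one and $\beta$ in the other, each at probability at most $1/x$, is at most $x^{-2}$. For distinct rounds this follows by conditioning. Within one round the two draws are independent or mutually exclusive. Thus $\Pr[\min(J_\alpha,J_\beta)\ge x]\le\tau^2/x^2$, whose integral over $x\ge\tau\ln\tau$ is $\tau/\ln\tau$. □

Let $\nu_{p,T}$ be the law of $p(t)$ for the chain started at $p$, with $t$ uniform in $\{0,\dots,T-1\}$. Call $(p,T)$ *$(S,m)$-adapted* if
$$T\ge\operatorname{tow}(m),\qquad h_\alpha\le T/m^{|S|}\ \ (\alpha\in S),\qquad h_\alpha\ge2\Lambda T\ \ (\alpha\notin S).$$
The arms outside $S$ then have probability at most $e^{-T}$ throughout the run. The property persists if $m$ is decreased. Given $S$, let $G$ and $G'$ be the largest and second largest depths among its arms. In the next three lemmas $m$ is sufficiently large.

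**Lemma 2.** *Let $(p,T)$ be $(S,2m)$-adapted, let $\nu=\nu_{p,T}$, and let $4\Lambda\operatorname{tow}(m)\le K\le\sqrt T$. The restriction of $\nu$ to $\{G>K/2\}$ is within total variation*
$$O\big(1/m+\nu(K/2<G\le K^2)\big)$$
*of a nonnegative combination of measures $\nu_{p',\tau}$, where each $(p',\tau)$ is $(S-\alpha,m)$-adapted for some $\alpha\in S$.*

*Proof.* Put $s=|S|$. Cut time into consecutive blocks, giving each block the length
$$\tau=\lfloor\max(G,K)/(2\Lambda)\rfloor,$$
with $G$ evaluated at its start. Then $\tau\ge\operatorname{tow}(m)$ and $G\le4\Lambda\tau$. Stop before the first block that would overrun time $T$. According to its starting state, call a block *low* if $G\le K$, *good* if $G>K$ and $G'\le\tau/m^{s-1}$, and *bad* otherwise.

*Leftover rounds.* By Lemma 1(a), applied to the whole run, the number of rounds not covered by blocks is at most $K+G(0)+\sum_\alpha\min(T,2\Lambda J_\alpha)$. By Lemma 1(c), its expectation is $O(T/m)$.

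*Bad blocks.* We have $G'=\max_{\alpha\ne\beta}\min(h_\alpha,h_\beta)$, over arms of $S$. So Lemma 1(a), applied to a block of any type, gives
$$G'_{\rm end}\le(G'_{\rm start}-\zeta B_\tau)_++\sum_\alpha\min(4\Lambda\tau,2\Lambda J_\alpha)+2\Lambda\sum_{\alpha\ne\beta}\min(J_\alpha,J_\beta).$$
The two sums have conditional expectation $O(\tau/\sqrt{\ln\operatorname{tow}(m)})$. In a bad block, the first term is smaller than $G'_{\rm start}$ by
$$\min(G'_{\rm start},\zeta B_\tau)\ge\zeta B_\tau/m^{s-1}.$$
The length and type of a block, and whether it fits, are known at its start. We may therefore sum conditional expectations over the blocks. If $T_{\rm bad}$ is the total length of the bad ones, we obtain
$$0\le\frac{T}{(2m)^s}+O\Big(\frac{T}{\sqrt{\ln\operatorname{tow}(m)}}\Big)-\frac{\zeta\,\mathbb ET_{\rm bad}}{k^2m^{s-1}}.$$
Hence $\mathbb ET_{\rm bad}=O(T/m)$.

*Low blocks.* Here $\tau\le K$. By Lemma 1(a,b), the block visits $\{G>K^2\}$ with probability $O(1/K)$. So low blocks contribute mass at most $\nu(K/2<G\le K^2)+O(1/K)$ to $\{G>K/2\}$.

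*Good blocks.* Let the block start at time $t$ in state $p'$, and let $\alpha$ be the deepest arm of $S$. A most probable arm of its owner has depth at most $\ln k$, so it lies in $S$ and differs from $\alpha$. Thus $S-\alpha$ is a subgame, and its arms have depth at most $\tau/m^{s-1}$. The arm $\alpha$ has depth at least $2\Lambda\tau$. Arms outside $S$ have depth at least $2\Lambda T-\Lambda t\ge2\Lambda\tau$. So $(p',\tau)$ is $(S-\alpha,m)$-adapted.

During the block, $\alpha$ keeps at least half its depth, so the block stays in $\{G>K/2\}$. By the Markov property, the good blocks contribute to $\nu$ a combination of the required form. □

**Lemma 3.** *In Lemma 2, $K$ can be chosen so that $\nu(K/2<G\le K^2)=O(1/m)$ and*
$$\Big|\int_{G\le K/2}D_\alpha(w)\,d\nu\Big|=O(1/m)\qquad\text{for all }\alpha\in S.$$

*Proof.* The values $K=\operatorname{tow}(j)$ with $m<j<2m$ are all admissible. No number lies in more than two of the corresponding intervals $[\frac12\ln K,K^2]$. Choose $K$ so that $G$ lies in its interval with $\nu$-probability at most $2/(m-1)$.

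Let $\phi=\min\{h_\alpha,(4K-G)_+\}$. This function lies in $[0,2K]$, equals $h_\alpha$ when $G\le2K$, and is 1-Lipschitz in the depths for the maximum norm. Consider its expected change in one round.

- If $G<\frac12\ln K$, the next value of $G$ is at most $2\Lambda\sqrt K\le2K$. By (2), the expected change is $\eta_\alpha D_\alpha(w)$.
- If $G>K^2$, then $\phi$ is zero before and after the round.
- Otherwise the expected change is $O(1)$, again by (2).

Averaging over the $T$ rounds shows that $\int_{G<\frac12\ln K}D_\alpha(w)\,d\nu$ has absolute value $O(K/T+1/m)=O(1/m)$. Enlarging the domain to $\{G\le K/2\}$ changes it by $O(1/m)$. □

**Lemma 4.** *If $(p,T)$ is $(S,m)$-adapted, then $\int w\,d\nu_{p,T}$ is within $O(1/m)$ of $\pi(H(S))$.*

*Proof.* We induct on $|S|$. The argument includes the base case $|S|=2$, where the combination in Lemma 2 is empty. It suffices to treat $(S,2m)$-adapted pairs. Take $K$ from Lemma 3, and write $\int w\,d\nu=w_0+w_1$, the integrals over $\{G\le K/2\}$ and $\{G>K/2\}$. Put $\theta=\nu(G\le K/2)$.

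Consider the polyhedral cone of vectors $(x,y,u,v)$ such that $x,y\ge0$ vanish outside $S$, $\sum_ix_i=\sum_jy_j$, and $D_\alpha=0$ for all $\alpha\in S$. These equations make each player indifferent among her arms in $S$. Every element of the cone is therefore a nonnegative multiple of a point of $\pi(\mathrm{NE}(S))$. The vector $w_0$ satisfies the constraints up to $O(1/m)$. By Hoffman's bound, it is within $O(1/m)$ of $\theta\,\pi(\mu_0)$ for some $\mu_0\in\mathrm{NE}(S)$.

By Lemma 2 and induction, $w_1$ is within $O(1/m)$ of a nonnegative combination of points of the sets $\pi(H(S-\alpha))$, of total weight $1-\theta+O(1/m)$. Hence $\int w\,d\nu$ is within $O(1/m)$ of the polytope
$$Q=\pi\Big(\operatorname{conv}\big(\mathrm{NE}(S)\cup\textstyle\bigcup_\alpha H(S-\alpha)\big)\Big).$$
Moreover, depths are nonnegative, so for $\alpha\in S$ equation (2) gives
$$\eta_\alpha D_\alpha\Big(\int w\,d\nu\Big)=\frac{\mathbb Eh_\alpha(T)-h_\alpha(0)}{T}\ge-\frac1m.$$
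Since $\pi(H(S))=Q\cap\{D_\alpha\ge0\text{ for all }\alpha\in S\}$, a second use of Hoffman's bound completes the proof. □

*Proof of Theorem 1.* Put $m=\log^*T-1$. Cut the run into $m^2$ blocks of length $\tau=\lfloor T/m^2\rfloor\ge\operatorname{tow}(m)$, discarding fewer than $m^2$ rounds. For large $T$, the initial depths are at most $\tau/m^k$. By Lemma 1(a,c) and Markov's inequality, all depths obey this bound up to time $T$, except with probability $O(m^{k+2}/\sqrt{\ln T})=O(1/m)$.

If the bound holds at the start of a block, Lemma 4 with $S=\mathcal A$ places the conditional mean of the block's average of $w$ within $O(1/m)$ of the convex set $\pi(H(\mathcal A))$. The deviations of the block averages from their conditional means are $m^2$ bounded martingale differences, so their average has $L^2$ norm $O(1/m)$. Projecting $w$ to $(r,c)$ proves the theorem. ■

## 4 Multi-armed Setting: Convergence to Equilibrium

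We now find games in which the Nash equilibrium is the only hereditary one.

**Theorem 2.**

*(a) The deletion-proof games form an open set. Each has a unique Nash equilibrium $(x^*,y^*)$, which is fully mixed. If its payoffs are negative, then in the multi-armed setting, for all rates and every start,*
$$\mathbb E\,\|(\bar r_T,\bar c_T)-(x^*,y^*)\|=O(1/\log^*T).$$

*(b) $\mathrm{RPS}(a,b)$ is deletion-proof whenever $a>b>0$.*

*(c) For every $n\ge3$, $\mathrm{HS}_n(\gamma)$ is deletion-proof for all sufficiently small $\gamma>0$.*

Part (b) rests on the following computation. A *tie* is a diagonal cell.

**Lemma 5.** *In $\mathrm{RPS}(a,b)$ with $a\ge b>0$, each $H(\mathcal A-\alpha)$ is a single distribution, supported on a $2\times2$ block. Its tie probability is*
$$\frac{(a+b)^2}{2(a+b)^2+ab}\ge\frac49.$$

*Proof.* By symmetry, let $\alpha$ be row 3. The gains from committing to row 1, row 2, column 2 and column 3 are, respectively,
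$$\begin{aligned}
g_1&=-a\mu_{21}-b\mu_{22}+(a+b)\mu_{23},\\
g_2&=a\mu_{11}+b\mu_{12}-(a+b)\mu_{13},\\
g_3&=a\mu_{11}+(a+b)\mu_{13}+b\mu_{21}-a\mu_{23},\\
g_4&=-b\mu_{11}-(a+b)\mu_{12}+(a+b)\mu_{21}+a\mu_{22}.
\end{aligned}$$
We first check that every generator of the convex hull in Definition 1 satisfies $\mu_{21}\le\mu_{11}$.

- Column 2 strictly dominates column 1. So column 1 is unused in Nash equilibria, and also when a further row is deleted. It is trivially unused when it is itself deleted.
- If column 3 is deleted, $g_3\le0$ forces $\mu_{11}=\mu_{21}=0$.
- If column 2 is deleted, $g_4\le0$ gives $(a+b)\mu_{21}\le b\mu_{11}$.

Thus every $\mu\in H(\mathcal A-\alpha)$ has $\mu_{21}\le\mu_{11}$, and
$$\begin{aligned}
0&\ge ag_1+(a+b)(g_2+g_3)+bg_4\\
&=\big(2a(a+b)-b^2\big)\mu_{11}+\big(2b(a+b)-a^2\big)\mu_{21}\ \ge\ 2ab\,\mu_{11}.
\end{aligned}$$
So $\mu_{11}=\mu_{21}=0$ and all four gains vanish. This makes $(\mu_{12},\mu_{13},\mu_{22},\mu_{23})$ proportional to $\big(a(a+b),\ ab,\ (a+b)^2,\ b(a+b)\big)$. □

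*Proof of Theorem 2.* (a) As functions of the payoffs, $\mathrm{NE}(S)$ and $\mathrm{CCE}(S)$ have closed graphs. Within a fixed simplex, this property survives finite unions, convex hulls and intersections, so $H(S)$ has it too. Hence the games that are not deletion-proof form a closed set.

A Nash equilibrium that omits an arm $\alpha$ lies in $H(\mathcal A-\alpha)\cap\mathrm{CCE}(\mathcal A)$. So in a deletion-proof game all equilibria are fully mixed. If there were two, the indifference equations would hold along the line through them, producing an equilibrium on the boundary.

Let $\mu^*$ be the unique equilibrium. Any $\mu\in H(\mathcal A)$ equals $\theta\mu^*+(1-\theta)\mu'$ with $\mu'\in\operatorname{conv}\bigcup_\alpha H(\mathcal A-\alpha)$. All $D_\alpha$ vanish at $\pi(\mu^*)$, so $\theta<1$ would put $\mu'$ in $\mathrm{CCE}(\mathcal A)$. Thus $H(\mathcal A)=\{\mu^*\}$, and Theorem 1 applies.

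(b) Uniform play earns $(a-b)/3$ against everything. The two payoffs sum to $0$ at a tie and to $a-b>0$ elsewhere. So every coarse correlated equilibrium has tie probability at most $1/3$. By Lemma 5, every point of $\operatorname{conv}\bigcup_\alpha H(\mathcal A-\alpha)$ has tie probability at least $4/9$.

(c) Write $d(\mu)=\sum_j\mu_{jj}$ and $\omega(\mu)=\sum_j\mu_{j+1,j}$. The two expected payoffs sum to $-\gamma\,\omega(\mu)$.

Let $H_0(S)$ be the set of limits of points of $H(S)$ along sequences $\gamma\downarrow0$. Each $\mu\in H_0(S)$ is a coarse correlated equilibrium of the zero-sum game $(I,-I)$ restricted to $S$. Its marginals $x,y$ are therefore optimal strategies, and $d(\mu)$ is the value. By compactness, $\mu$ is also a mixture of Nash equilibria of that game and points of the sets $H_0(S-\alpha)$. If $S$ has row set $X$ and column set $Y$, we have three facts.

1. If $Y\subseteq X$, then $x$ and $y$ are both uniform on $Y$, and $d=1/|Y|$.
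2. If $Y\setminus X=\{i\}$, then $y_i=1$ and $d=0$.
3. If $Y\setminus X=\{i\}$ and $i+1\in X$, then $\omega=1$.

The first two describe the optimal strategies of $(I,-I)$. For the third, add the constraints for committing to row $i+1$ and to column $i$ before taking the limit. This gives $-\gamma\omega\ge\gamma y_i-2\gamma x_{i+1}$, that is, $2x_{i+1}-\omega\ge y_i$. In the limit $y_i=1$ and $\omega=x_{i+1}$, so $\omega=1$.

Suppose the claim fails along a sequence $\gamma\downarrow0$. Comparison with uniform play shows that every point of $\mathrm{CCE}(\mathcal A)$ has $-\gamma\omega\ge-\gamma/n$. In the limit we obtain a mixture of points of the sets $H_0(\mathcal A-\alpha)$ with $\omega\le1/n$ and $d=1/n$.

Row deletions have $d=0$ and $\omega=1$, and column deletions have $d=1/(n-1)$. The row deletions thus carry total weight $1/n$, which uses up the allowance for $\omega$. So for some $Y=[n]\setminus\{j\}$ there is $\mu'\in H_0([n]\times Y)$ with $\omega(\mu')=0$.

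Decompose $\mu'$. Every component of positive weight has $\omega=0$. This excludes the Nash equilibrium, because $Y$ contains two cyclically consecutive indices. By fact 3, it also excludes the deletion of any row other than $j$. Deleting row $j$ keeps $d=1/(n-1)$, whereas deleting a column raises it to $1/(n-2)$, so column deletions have weight zero. Hence there is $\mu''\in H_0(Y\times Y)$ with $\omega(\mu'')=0$.

Decompose $\mu''$ in turn. By the same reasoning, only column deletions and the deletion of row $j-1$ can occur. Both $\mu''$ and the column deletions have $x=y$, whereas deleting row $j-1$ gives $x_{j-1}=0$ and $y_{j-1}=1$. So only column deletions occur. Then $d(\mu'')=1/(n-2)$, contradicting fact 1. ■

At the constant-sum boundary $a=b$, the same lemmas show that the players remain correlated in the long run.

**Proposition 1.** *Shift the payoffs of $\mathrm{RPS}(a,a)$, $a>0$, by a constant so that they are negative. In the multi-armed setting, for all rates and every start, the expected fraction of ties in the first $T$ rounds tends to $4/9$.*

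*Proof.* Let $\chi(p)=(u(p)-r^TRc)+(v(p)-r^TCc)$. By (1), both terms are continuous and positive at fully mixed $p$. Since the game is constant-sum, $\chi$ is an affine function of $w$ that vanishes on the image of $\pi$. Lemma 4 therefore gives $\int\chi\,d\nu=O(1/m)$ for every $(S,m)$-adapted pair.

For $S=\mathcal A$, this shows that $\nu_{p,T}(G\le K^2)\to0$ as $T\to\infty$, for fixed $p$ and $K$.

For $S=\mathcal A-\alpha$, put $\mu=\int r\otimes c\,d\nu$. Then $\pi(\mu)$ is within $O(1/m)$ of $\int w\,d\nu$, and hence of $\pi(\mu^\alpha)$, where $\mu^\alpha$ is the distribution of Lemma 5. No other distribution has the same image under $\pi$: the marginals confine it to the $2\times2$ block, and the payoff fixes the one remaining parameter. By Hoffman's bound, $\mu$ has tie probability $4/9+O(1/m)$.

Now apply Lemma 2 with $S=\mathcal A$ and $K=4\Lambda\operatorname{tow}(m)$. Let $T\to\infty$, and then $m\to\infty$. □

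## 5 Distribution Payoff and Stochastic Settings

We show that the two better-informed algorithms fail in the games of Theorem 2(b). Neither is affected by adding constants to the payoffs. We first exhibit an expanding Shapley cycle for the large-scale limit of the dynamics, and then show that the algorithms follow it.

**Theorem 3.** *Let $a>b>0$. For every game sufficiently close to $\mathrm{RPS}(a,b)$ and all rates,*
$$\liminf_{T\to\infty}\|(\bar r_T,\bar c_T)-(x^*,y^*)\|>0$$
*holds for a nonempty open set of starts in the distribution payoff setting, and with positive probability from every start in the stochastic setting.*

Write $r\propto e^{\eta_RU}$ and $c\propto e^{\eta_CV}$. Take the scores $U,V$ modulo constant vectors, so that $z=(U,V)\in\mathbb R^4$. Each round adds $(Rc,C^Tr)$ to $z$, plus a bounded martingale difference in the stochastic setting. The large-scale limit is
$$\dot z\in\big\{(Ry,C^Tx):\ x,y\text{ distributions supported on }\arg\max U,\ \arg\max V\big\}.\tag{3}$$

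**Lemma 6.** *For games near $\mathrm{RPS}(a,b)$ there are a hyperplane $\Sigma$ through the origin, a closed disc $\Gamma$ in an affine plane of $\Sigma$ missing the origin, and $\sigma>1$ with the following property. From each point of $\Gamma$, the solution of (3) makes a lap that avoids the origin and crosses $\Sigma$ transversally in the relative interior of $\sigma\Gamma$. The solution is unique until slightly after this crossing, and the lap depends continuously on its starting point.*

*Proof.* Begin with $\mathrm{RPS}(a,b)$ itself, rescaled so that $a+b=1$. Consider a moment at which one player, the winner, switches her leading strategy from $i+1$ to $i$, while the other player's unique leader is $i-1$. Let $f$ be the winner's lead over strategy $i-1$. Let $g$ and $e$ be the other player's leads over $i+1$ and $i$.

From then on, the winner's lead over $i+1$ grows from $0$ at rate $1$, and $f$ grows at rate $a$. The leads $g$ and $e$ fall at rates $1$ and $b$. If $f,g>0$ and $e>bg$, then after time $g$ the same situation recurs with the players exchanged, $i$ increased by one, and
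$$(f,g,e)\mapsto(e-bg,\ f+ag,\ g).$$

The characteristic polynomial $\xi^3-a\xi^2+b\xi-1$ is negative at $1$, so it has a root $\rho>1$. The eigenvector $(\rho-a,1,1/\rho)$ satisfies the required inequalities. The other roots solve $\xi^2+(\rho-a)\xi+1/\rho=0$. They are either conjugate with modulus $\rho^{-1/2}$, or negative with moduli summing to $\rho-a$. So $\rho$ is simple and strictly dominant.

Six such phases return to the original switching hyperplane $\Sigma$. Each switch involves one player and two strategies, and occurs at a nonzero speed set by the opponent's unique leader. Hence solutions near the eigenvector are unique, for this game and for nearby games. Their return map is linear, with coefficients continuous in the payoffs.

For nearby games this map still has a simple dominant eigenvalue $\sigma>1$, with a nearby eigenvector $z^*$. Give the complementary invariant plane a Euclidean norm in which the map has operator norm less than $\sigma$. Take $\Gamma$ to be $z^*$ plus a small closed ball of that plane. □

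*Proof of Theorem 3.* By Theorem 2, we may assume that the equilibrium is unique and fully mixed. Say that $z$ is *at level $L$* if it lies within $K_0$ of $L\Gamma$, where $K_0$ is a large constant exceeding the length of any step. Choose $A$ larger than all lap times, and $\kappa>0$ smaller than the minimum norm on all laps.

We claim the following for large $L$. Suppose $z$ is at level $L$, and the martingale part moves by at most $L^{2/3}$ during the next $AL$ rounds. Then within those rounds $z$ reaches a level $L'\ge\frac{1+\sigma}2L$, and $\|z\|\ge\kappa L$ along the way.

Otherwise, take counterexamples with $L\to\infty$. By Arzelà–Ascoli, the paths $s\mapsto z(\lfloor Ls\rfloor)/L$ converge uniformly along a subsequence. A strategy that trails by order $L$ has vanishing probability, so the limit solves (3). It starts in $\Gamma$, so it follows a lap of Lemma 6. By transversality, the interpolated discrete paths then cross $\Sigma$ at points of $L'\Gamma$ with $L'/L\to\sigma$, and they obey the norm bound. This is a contradiction.

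The martingale condition is automatic in the distribution payoff setting. In the stochastic setting, Azuma's inequality shows that it fails with probability $\exp(-\Omega(L^{1/3}))$. These probabilities are summable along geometrically growing levels. So from a high enough level, all laps succeed with probability at least $1/2$.

On that event, the time elapsed by the end of a lap begun at level $L$ is $O(L)$, so $\liminf\|z(T)\|/T>0$. But almost surely $z(T)/T=(R\bar c_T,C^T\bar r_T)+o(1)$, and $(Ry^*,C^Tx^*)$ vanishes modulo constants. The cumulative distributions therefore stay away from the equilibrium. The states at a given level contain an open set, which settles the distribution payoff setting.

In the stochastic setting it remains to reach a high level from an arbitrary start. Since the fully mixed equilibrium is unique, $(x,y)\mapsto(Ry,C^Tx)$ is injective on pairs of vectors with coordinate sums zero. It therefore maps these pairs onto $\mathbb R^4$. Express the desired displacement in this way, add $N(x^*,y^*)$ for a large integer $N$, and round to nonnegative integer vectors that each sum to $N$. A sequence of $N$ draws with these counts has positive probability. It lands within a constant of the target, and we take $K_0$ larger than that constant. ■

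## 6 Conclusions and Open Problems

Theorems 2 and 3 give an open set of games in which, of the three standard forms of multiplicative weights, only the least informed one reliably finds the Nash equilibrium. Theorem 1 explains why: its time averages obey the no-regret constraints recursively, through all subgames.

Several questions remain. We prove convergence in mean, and do not know whether it holds almost surely in deletion-proof games. We prove the failure of the better-informed algorithms only for $n=3$. The game of [7] is not deletion-proof, because the uniform distribution on its six off-diagonal cells is hereditary, so its behavior after a negative shift is not settled here. Finally, it would be interesting to know whether some natural algorithm approaches the hereditary equilibria at a polynomial rate in each fixed game.

## References

1. P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.* 32, 2002.
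2. J. P. Bailey, S. G. Nagarajan, and G. Piliouras, "Stochastic multiplicative weights updates in zero-sum games," arXiv:2110.02134.
3. O. Biggar and C. Papadimitriou, "Computing stable limit cycles of learning in games," arXiv:2602.11315.
4. S. Bubeck and N. Cesa-Bianchi, "Regret analysis of stochastic and nonstochastic multi-armed bandit problems," *Found. Trends Mach. Learn.* 5, 2012.
5. J. Cohen, A. Héliou, and P. Mertikopoulos, "Learning with bandit feedback in potential games," *NeurIPS* 2017.
6. M. d'Andrea, F. Gensbittel, and J. Renault, "Games played by exponential weights algorithms," arXiv:2407.06676.
7. C. Daskalakis, R. Frongillo, C. H. Papadimitriou, G. Pierrakos, and G. Valiant, "On learning algorithms for Nash equilibria," *SAGT* 2010.
8. L. Flokas, E. V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos, and G. Piliouras, "No-regret learning and mixed Nash equilibria: they do not mix," *NeurIPS* 2020.
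9. D. P. Foster and H. P. Young, "Regret testing: learning to play Nash equilibrium without knowing you have an opponent," *Theoretical Economics* 1, 2006.
10. A. Gaunersdorfer and J. Hofbauer, "Fictitious play, Shapley polygons, and the replicator equation," *Games Econ. Behav.* 11, 1995.
11. A. Giannou, E. V. Vlatakis-Gkaragkounis, and P. Mertikopoulos, "Survival of the strictest: stable and unstable equilibria under regularized learning with partial information," *COLT* 2021.
12. J. Hofbauer and S. J. Schreiber, "Permanence via invasion graphs: incorporating community assembly into modern coexistence theory," *J. Math. Biol.* 85, 2022.
13. J. Hofbauer, S. Sorin, and Y. Viossat, "Time average replicator and best-reply dynamics," *Math. Oper. Res.* 34, 2009.
14. A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards* 49, 1952.
15. V. Krishna and T. Sjöström, "On the convergence of fictitious play," *Math. Oper. Res.* 23, 1998.
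16. T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.
17. S. J. Schreiber, M. Benaïm, and K. A. S. Atchadé, "Persistence in fluctuating environments," *J. Math. Biol.* 62, 2011.
18. L. S. Shapley, "Some topics in two-person games," in *Advances in Game Theory*, 1964.
19. C. Sparrow, S. van Strien, and C. Harris, "Fictitious play in 3×3 games: the transition between periodic and chaotic behaviour," *Games Econ. Behav.* 63, 2008.
20. Y. Viossat, "Is having a unique equilibrium robust?" *J. Math. Econ.* 44, 2008.
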